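# Accumulation Is Reweighting—An Exact Law for Random Sketches in Kernel Ridge Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

The accumulated sketch of Chen and Yang (2021) adds up $m$ randomly signed sub-sampling matrices with $d$ columns. It is the Nyström method for $m=1$ and a Gaussian sketch for $m=\infty$. We determine its expected error for every $m$ in between. The sketch behaves like the Nyström method on $md$ landmarks with independent random weights, whose law solves one self-consistent equation. The equivalence is two-sided, holds in the Loewner order, and is exact up to a $1+o(1)$ change of $d$ and an additive term smaller than any power of $1/d$. It is uniform in $m$, the sample size, the sampling distribution and the eigenvectors of the kernel matrix. In particular, it assumes no incoherence. It contains both the Marchenko–Pastur–Silverstein equation for dense sketches and the cavity equations for sparse matrices. The law concerns the estimator with a small jitter. Its upper bound also holds without jitter, and we give a condition under which its lower bound does too.

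## 1 Introduction

Sketching accelerates kernel ridge regression (KRR) by restricting the $n$ unknown coefficients to the range of a random $n\times d$ matrix. A Gaussian sketch is accurate once $d$ is of the order of the statistical dimension $d_{stat}$, but it reads the whole kernel matrix (Yang et al., 2017). The Nyström method reads only $d$ columns, but may need a much larger $d$ when its sampling distribution is poorly matched to the data (Bach, 2013; Alaoui and Mahoney, 2015).

Chen and Yang (2021) connected the two by placing $m$ signed landmarks in each column. They proved that $d\gtrsim d_{stat}\log^2n$ and $md\gtrsim M\log^3n$ suffice for the optimal rate, where $M$ measures incoherence. Their aim was to explain the gap between the two methods and to choose $m$. That requires knowing the error as a function of $m$, which a sufficient condition does not provide. On their motivating two-cluster example $M$ is of order $n$, and the condition asks for more landmarks than there are data points.

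Later work has made such sufficient conditions much sharper (El Ahmad et al., 2023; Chenakkod et al., 2024; Tropp, 2026). Heidary (2026) obtained the sparse embeddings conjectured by Nelson and Nguyen, and Beretta et al. (2026) nearly determined the sparsity needed for subspace injections. These are worst-case guarantees, and do not identify the error on a given problem.

Precise formulas are known for dense and asymptotically free sketches (Dereziński et al., 2020; LeJeune et al., 2024; Patil and LeJeune, 2024). They extend to sparse sketches that are dense enough, relative to the leverage scores, to behave like Gaussian ones (Dereziński et al., 2021; Dereziński and Rebrova, 2024). In that regime $m$ no longer matters.

The closest results outside the Gaussian regime come from random matrix theory. For diagonal kernel matrices with $d$ proportional to $n$, the cavity method gives a distributional recursion (Rogers et al., 2008; Bordenave and Lelarge, 2010). Permutation invariant matrices are asymptotically free over the diagonal, which gives a subordination formula for the diagonal of the resolvent (Au et al., 2021; see Imbert, 2026, for rates). Our theorem is a subordination law in a similar spirit. However, asymptotic freeness uses uniform sampling and additive errors in normalized Schatten norms. When $d=o(n)$, the residual of every sketch tends to the identity in those norms, so they cannot detect the error of KRR.

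### 1.1 Our contributions

Our main result, Theorem 1, identifies the accumulated sketch with a randomly weighted Nyström sketch. Sharing a column with $m-1$ other landmarks has exactly one effect on the expected error: each landmark is down-weighted according to how much of its companions remains unexplained.

It follows that $d$ accumulated columns are at least as accurate as about $\theta md$ ordinary Nyström landmarks, where $\theta$ is computed from the spectrum alone (Corollary 1). Theorem 2 is a finite-sample version. It shows that compressing $md$ landmarks into $d\gtrsim d_{stat}/\varepsilon^2$ columns costs no more than discarding an $\varepsilon$-fraction of them. Theorem 3 removes the jitter.

The proofs use Poisson interpolation, as developed for diluted spin glasses (Franz and Leone, 2003), and the idea of adding a few side observations to force decorrelation (Montanari, 2008). The main work is to make these tools two-sided and multiplicative in every direction, with no locally tree-like structure.

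### 1.2 Paper outline

Section 2 fixes notation, Section 3 states the results, and Section 4 gives examples. Section 5 lists what remains open. The proofs are in the appendix.

## 2 Preliminaries and notations

We write $\preceq$ for the Loewner order and $|\cdot|$ for the Euclidean norm. The letters $c,C$ denote positive absolute constants.

### 2.1 Kernel ridge regression

Let $(X_i,Y_i)_{i\le n}$ be the data, $\mathcal K$ a kernel with Hilbert space $\mathbb H$, and $K$ the kernel matrix. The KRR estimator is $\hat f_n=\mathcal K(\cdot,X)\hat\alpha$, with $\hat\alpha=(K+n\lambda I)^{-1}Y$. The ridge leverage scores are the diagonal entries of $K(K+n\lambda I)^{-1}$, and $d_{stat}$ is their sum. Put
$$H=K^2/n+\lambda K,\qquad v=H^{1/2}\hat\alpha,\qquad \|f\|_n^2=\tfrac1n\sum_i f(X_i)^2 .$$
Then $|v|^2\le|Y|^2/n$. For $f=\mathcal K(\cdot,X)\alpha$, the excess value of the KRR objective is
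$$\|f-\hat f_n\|_n^2+\lambda\|f-\hat f_n\|_{\mathbb H}^2=|H^{1/2}\alpha-v|^2.$$
The data are fixed throughout, and expectations are over the sketch.

### 2.2 Sketching methods

Let $P=(p_i)$ be a distribution on $[n]$ with all $p_i>0$. The *accumulated sketch* $S\in\mathbb R^{n\times d}$ has i.i.d. columns $\sum_{j\le m}r_je_{I_j}/\sqrt{mp_{I_j}}$, with independent indices $I_j\sim P$ and uniform signs $r_j$. We omit the customary factor $d^{-1/2}$. For a jitter $\gamma>0$, the sketched estimator is
$$\hat f_S=\mathcal K(\cdot,X)S\hat\beta,\qquad \hat\beta=(S^THS+\gamma I)^{-1}S^TKY/n .$$
The limit $\gamma\to0$ is the estimator of Chen and Yang. The approximation error is
$$\mathcal E:=\|\hat f_S-\hat f_n\|_n^2+\lambda\|\hat f_S-\hat f_n\|_{\mathbb H}^2+\gamma|\hat\beta|^2=v^T\big(I+H^{1/2}SS^TH^{1/2}/\gamma\big)^{-1}v .$$

Call $x=r_1H^{1/2}e_{I_1}/\sqrt{m\gamma p_{I_1}}$ a *landmark*. Call a sum $z$ of $m$ independent landmarks a *column*. Define
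$$\mathcal A(d)=\mathbb E\Big(I+\sum_{b\le d}z_bz_b^T\Big)^{-1},\qquad \mathcal N(N)=\mathbb E\Big(I+\sum_{i\le N}x_ix_i^T\Big)^{-1}.$$
Thus $\mathbb E\,\mathcal E=v^T\mathcal A(d)v$ for every response vector $Y$. The matrix $\mathcal N(N)$ plays the same role for the Nyström method with $N$ landmarks. Without jitter, $\mathcal A(d)$ is replaced by $\mathcal P(d)$, the expected projection onto $\{z_1,\dots,z_d\}^\perp$. Always $\mathcal P(d)\preceq\mathcal A(d)$.

Our theorems use only that $x$ is a bounded symmetric random vector. Taking $H=K$, for example, they describe the expected error $K^{1/2}\mathcal A(d)K^{1/2}$ of the sketched kernel matrix.

Finally, set
$$\Sigma=\mathbb Ezz^T=H/\gamma,\qquad T=\operatorname{tr}\Sigma,\qquad \mathrm{df}(s)=\operatorname{tr}\,s\Sigma(I+s\Sigma)^{-1}.$$
Let $\theta\in(0,1]$ be the unique solution of
$$\theta+\mathrm{df}(\theta d)/d=1. \tag{1}$$
This is the equation that governs Gaussian sketches (Silverstein, 1995; LeJeune et al., 2024). The natural scale of the jitter is $\gamma_0=nd\lambda^2$. Comparing eigenvalues gives
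$$H(H+n\lambda^2I)^{-1}\preceq\tfrac43K(K+n\lambda I)^{-1}, \tag{2}$$
so $\mathrm{df}(d)\le\frac43d_{stat}$ when $\gamma=\gamma_0$.

## 3 An exact law for accumulated sketches

### 3.1 The equivalent Nyström sketch

For a law $\mu$ on $(0,1]$, draw i.i.d. weights $w_i\sim\mu$ and independent landmarks $x,x_1,x_2,\dots$. Put
$$A_\mu=I+\sum_{i\le md}w_ix_ix_i^T,\qquad q=x^TA_\mu^{-1}x .$$
We call $\mu$ *self-consistent* if, for independent copies $q_j$ of $q$,
$$\frac1{1+q_2+\dots+q_m}\sim\mu. \tag{3}$$

**Proposition 1.** *There is exactly one self-consistent law $\mu$. It is the limit of the iteration of (3) started at $w\equiv1$. Its mean $\bar w$ satisfies $\bar w\ge\theta$.*

**Definition 3.1.** *For this $\mu$, set $\mathcal W(d)=\mathbb EA_\mu^{-1}$.*

This is the expected residual of a Nyström method with $md$ landmarks in which the $i$-th coefficient has jitter $\gamma/w_i$.

### 3.2 A two-sided error analysis

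**Theorem 1 (Exact law).** *There is an absolute constant $d_0$ with the following property. Let $d\ge d_0$ and $\varepsilon=d^{-1/140}$. Suppose that $\theta\ge\varepsilon$ and $T\le e^{1/\varepsilon}$. Then for every $m\ge1$,*
$$\mathcal A\big(\lceil(1+\varepsilon)d\rceil\big)-e^{-1/\varepsilon}I\ \preceq\ \mathcal W(d)\ \preceq\ \mathcal A\big(\lfloor(1-\varepsilon)d\rfloor\big)+e^{-1/\varepsilon}I .$$

**Remark.** The hypotheses involve only the eigenvalues of $K$. By (2), the first holds whenever $d\ge2d_{stat}$ and $\gamma\ge\varepsilon\gamma_0$, so the jitter may be a vanishing fraction of its natural scale. For such $\gamma$, the second holds for bounded kernels and large $d$ if $1/\lambda$ is polynomial in $d$. The additive term is smaller than every power of $1/d$, so the theorem resolves errors that decay at nonparametric rates. We have not optimized the exponent.

The weights can be eliminated at the cost of an inequality.

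**Corollary 1.** *Under the assumptions of Theorem 1, with $N\sim\mathrm{Bin}(md,\theta)$,*
$$\mathcal A\big(\lceil(1+\varepsilon)d\rceil\big)\preceq\mathbb E\,\mathcal N(N)+e^{-1/\varepsilon}I,$$
$$\mathcal A\big(\lfloor(1-\varepsilon)d\rfloor\big)\succeq\mathbb E\Big(I+\bar w\sum_{i\le md}x_ix_i^T\Big)^{-1}-e^{-1/\varepsilon}I .$$

If $K$ has rank $r$, then $\theta\ge1-r/d$. So about $2r$ columns retain the value of at least half of their landmarks, however many they contain. The next result needs no largeness assumption on $d$ beyond the one displayed, and no bound on $T$.

**Theorem 2 (Finite-sample comparison).** *Let $\varepsilon,\delta\in(0,1/2]$ and $d\ge C\varepsilon^{-2}\big(\mathrm{df}(d)+\log(1/\delta)\big)$. Then for every $m\ge1$,*
$$\mathcal N(md)\preceq\mathcal A(d)\preceq\mathcal N\big(\lfloor(1-\varepsilon)md\rfloor\big)+\delta I .$$

### 3.3 Choosing $m$ and removing the jitter

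Theorem 2 settles the choice of parameters at $\gamma=\gamma_0$. Take $d\asymp d_{stat}+\log(1/\delta)$. Suppose the Nyström method needs $N$ landmarks to reach a target error on the problem at hand. Then $m\ge N/d$ is necessary, and $m\ge2N/d$ is sufficient up to an additive $\delta|v|^2$.

**Remark.** Incoherence bounds follow as a special case. Let $M$ be the largest ratio of a leverage score to its sampling probability. By (2), $x^T(I+d\Sigma)^{-1}x\le4M/(3md)$. The matrix Chernoff bound (Tropp, 2012) then gives $I+\sum_{i\le md/2}x_ix_i^T\succeq(I+d\Sigma)/6$, except with probability $ne^{-cmd/M}$. Also $v^T(I+d\Sigma)^{-1}v\le\lambda\|\hat f_n\|_{\mathbb H}^2$. Hence
$$d\ge C\big(d_{stat}+\log\tfrac1\delta\big),\quad md\ge CM\log\tfrac n\delta\quad\Longrightarrow\quad\mathbb E\,\mathcal E\le6\lambda\|\hat f_n\|_{\mathbb H}^2+2\delta|v|^2 .$$

Every upper bound above also holds for $\mathcal P$. The lower bounds transfer if a fixed fraction of the landmarks stays away from every low-dimensional subspace.

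**Theorem 3 (No jitter).** *Suppose that $\mathbb P\{m\operatorname{dist}(x,V)^2\ge\tau\}\ge\alpha$ for every subspace $V$ of dimension at most $3d$. If $1600/(\alpha^2\tau)\le\eta\le1/4$, then*
$$\mathcal P(d)\preceq\mathcal A(d)\preceq\mathcal P\big(\lfloor(1-3\eta)d\rfloor\big)+Cd\,e^{-c\min\{\alpha m,\ \alpha d,\ \eta^2d\}}I .$$

## 4 Examples

### 4.1 The classical laws

For $m=1$, equation (3) gives $w\equiv1$, which is the Nyström method.

Now let $m\to\infty$ with $H,P,\gamma,d$ fixed. Since $|x|^2=O(1/m)$, the law of large numbers replaces $A_\mu$ by $I+\bar wd\Sigma$, and $q_2+\dots+q_m$ by $\operatorname{tr}\Sigma(I+\bar wd\Sigma)^{-1}$. Equation (3) becomes (1). So $\mathcal W(d)$ and the main terms of both bounds in Corollary 1 converge to the Gaussian formula $(I+\theta d\Sigma)^{-1}$.

If instead $x=\pm\sqrt b\,e_i$ with $i$ uniform, then $q=b/(1+b\sum_{i\le N}w_i)$ with $N\sim\mathrm{Bin}(md,1/n)$. Together with (3), this is the cavity recursion for sparse covariance matrices.

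### 4.2 Unbalanced designs without jitter

Let $P$ be uniform, $K_{ii}\le1$, $d\ge2d_{stat}$, and $1\le1/\lambda\le d^{O(1)}$. Suppose a fixed fraction $2\alpha$ of the sample splits into groups of $12d$ points whose kernel matrices are $\succeq c_1d\lambda I$. The remaining points are arbitrary and may form small isolated clusters.

For a Matérn kernel of smoothness $\nu$ on $\mathbb R^{d_X}$, points at mutual distance $\gtrsim d^{-1/d_X}$ have a kernel matrix $\gtrsim d^{-2\nu/d_X}I$ (Wendland, 2005, Chapter 12). Such groups therefore qualify at the usual size $d\asymp\lambda^{-d_X/(2\nu+d_X)}$.

Take $\gamma=\sqrt\varepsilon\,\gamma_0$, so that Theorem 1 applies for large $d$. Since $H\succeq\lambda K$, the vectors $\sqrt m\,x$ in a group have Gram matrix $\succeq2\tau I$, with $\tau=c_1/(2\sqrt\varepsilon)$. By the Eckart–Young theorem, any $j$ of them have total squared distance at least $2\tau(j-3d)$ from a subspace of dimension $3d$. So at most $6d$ of them have squared distance below $\tau$, and Theorem 3 applies with $\eta=O(\sqrt\varepsilon)$.

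Thus, for $m\ge C'\log d$, the two-sided law describes Chen and Yang's original estimator. The additive error is an arbitrarily high power of $1/d$ when $C'$ is large.

### 4.3 A lower bound on $\theta$ is needed

Let $m=2$. Let $x=\pm\sqrt d\,e_0$ with probability $d^{-1/2}$, and otherwise $x=\pm d^2e_i$ with $i$ uniform in $[d^{10}]$. Then $T\le2d^4$ and $\theta\ge1/(1+T)$.

Among $(1+o(1))d$ columns, with probability tending to $e^{-1/2}$, none equals $\pm2\sqrt d\,e_0$ and no $e_i$ with $i\geq 1$ is repeated. On that event the $(0,0)$ entry of the inverse tends to $1$. Hence $\liminf\mathcal A_{00}\ge e^{-1/2}>0.6$.

On the other hand, (3) gives $\mathbb P\{w\ge1/(1+d)\}\ge d^{-1/2}$. The number of landmarks along $e_0$ with such a weight dominates $\mathrm{Bin}(2d,1/d)$. Hence
$$\limsup\mathcal W_{00}\le\mathbb E\,\frac1{1+\mathrm{Poi}(2)}<0.44 .$$
So Theorem 1 can fail even when $\theta\ge d^{-4}/3$.

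## 5 Conclusion and future work

Accumulating landmarks is equivalent, in expected error, to reweighting them at random. The equivalent model is itself a Nyström sketch, as it must be for a law that includes $m=1$.

Three limitations remain. The rate in Theorem 1 is slow, so that theorem is asymptotic in nature. The results concern expected errors and not their fluctuations. Finally, without jitter our matching lower bound needs $m\gtrsim\log d$ and the condition of Theorem 3. Section 4.3 shows that for bounded $m$ the law cannot hold for all small jitters without some further assumption.

# Appendix

## A Basic tools

For $A\succeq I$, write $q_A(y)=y^TA^{-1}y$ and
$$\ell_A(y)=\frac{q_A(y)}{1+q_A(y)}=y^T(A+yy^T)^{-1}y .$$
*Adding* a vector $y$ to $A$ means forming $A+yy^T$. For any $v$, this lowers $v^TA^{-1}v$ by $(v^TA^{-1}y)^2/(1+q_A(y))$. A landmark of weight $w$ is the vector $\sqrt w\,x$.

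**(F1)** Inversion is operator decreasing and operator convex. If $A,A'\succeq I$, and $A\succeq A'$ outside an event of probability $\delta$, then $\mathbb EA^{-1}\preceq\mathbb EA'^{-1}+\delta I$.

**(F2)** Let $A_j=I+\sum_{i\le j}y_iy_i^T$ with $y,y_1,y_2,\dots$ i.i.d. By exchangeability and Jensen's inequality,
$$\mathbb E\ell_{A_j}(y)\le\mathbb E\ell_{A_{j-1}}(y)=\tfrac1j\mathbb E\operatorname{tr}(I-A_j^{-1})\le\tfrac1j\operatorname{tr}\big(I-(\mathbb EA_j)^{-1}\big).$$

**(F3)** Suppose $A_t$ contains independent $\mathrm{Poi}(\nu_i(t))$ numbers of i.i.d. items of several types $i$. Differentiating the Poisson probabilities gives, for bounded $f$,
$$\tfrac{d}{dt}\mathbb Ef(A_t)=\sum_i\nu_i'(t)\,\mathbb E\big[f(A_t\text{ with a new item of type }i)-f(A_t)\big].$$

**(F4)** Let $Z$ be a sum of adapted $[0,1]$-valued variables, and $\bar Z$ the sum of their conditional means. Then $\mathbb Ee^{sZ-(e^s-1)\bar Z}\le1$ for all real $s$. So for $\kappa\in(0,1]$, each of
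$$Z\le(1+\kappa)\bar Z+t/\kappa,\qquad Z\ge(1-\kappa)\bar Z-t/\kappa$$
fails with probability at most $e^{-t}$. The same bounds hold for sampling without replacement, with $\bar Z=\mathbb EZ$ (Hoeffding, 1963, Theorem 4).

**Proof of Proposition 1.** Suppose $|x|^2\le b$. The update (3) produces weights in $[1/(1+mb),1]$. Suppose two weight laws can be coupled so that $w'\le rw$, where $r\ge1$. Then $A_{\mu'}\preceq rA_\mu$ and $q\le rq'$. So the updated weights can be coupled with
$$\frac{w'}{w}\le\frac{1+r\sum q_j'}{1+\sum q_j'}\le1+(r-1)\frac{mb}{1+mb}.$$
The case $r=1$ shows that the iterates from $w\equiv1$ decrease stochastically. Their limit is self-consistent by weak continuity. For two self-consistent laws, iterating the bound sends $r$ to $1$, so they coincide.

Let $Q=q_1+\dots+q_m$, and let $w\sim\mu$ be independent of $q$. By symmetry, (3) and (F2),
$$1-\bar w\le\mathbb E\frac Q{1+Q}=m\,\mathbb E\frac{wq}{1+wq}\le\frac{\mathrm{df}(\bar wd)}d .$$
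The left side of (1) increases in $\theta$, so $\bar w\ge\theta$. ∎

The next lemma compares out-of-sample and in-sample leverage. It is in the spirit of the two-sided compression bounds of Campi and Garatti (2023).

**Lemma 1.** *Fix $A_0\succeq I$ and let $y,y_1,y_2,\dots$ be i.i.d. Put*
$$A_j=A_0+\sum_{i\le j}y_iy_i^T,\qquad L_j=\sum_{i\le j}y_i^TA_j^{-1}y_i,\qquad \varphi(A)=\mathbb E_y\ell_A(y).$$
*Let $1\le l<N$ and $\kappa\in(0,1)$. Each of the following holds with probability at least $1-2e^{-t}$:*
$$(1-\kappa)\varphi(A_N)\le\frac{1-\kappa}l\sum_{j=N-l}^{N-1}\varphi(A_j)\le\frac{(1+\kappa)L_N}{N-l}+\frac{2t}{\kappa l}, \tag{4}$$
$$(1+\kappa)\inf_{\Delta\succeq0,\ \operatorname{rank}\Delta\le2}\varphi(A_N+\Delta)\ge\frac{(1-\kappa)L_N}{N+l}-\frac{2t+3}{\kappa l}. \tag{5}$$

*Proof.* The function $\varphi$ is decreasing, and $L_j=\operatorname{tr}(I-A_j^{-1}A_0)$ increases with $j$.

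Consider $\ell_j=y_j^TA_j^{-1}y_j$. Given $y_1,\dots,y_{j-1}$, its mean is $\varphi(A_{j-1})$. Given the multiset $\{y_1,\dots,y_j\}$ and the later vectors, its mean is $L_j/j$. Apply (F4) to $\sum_{N-l<j\le N}\ell_j$, from below in forward time and from above in backward time. This proves (4).

For (5), condition on $y_1,\dots,y_N$. Choose $\Delta$, from a fixed countable dense set, within $1/(2l)$ of the infimum. Summing over $N<j\le N+l$,
$$\sum_j\ell_{A_N+\Delta}(y_j)\ge\sum_jy_j^T(A_{N+l}+\Delta)^{-1}y_j\ge\sum_jy_j^TA_{N+l}^{-1}y_j-2 .$$
The last step uses $\sum_jy_jy_j^T\preceq A_{N+l}$ and $\operatorname{tr}A(A^{-1}-(A+\Delta)^{-1})\le\operatorname{rank}\Delta$.

The first sum has conditionally i.i.d. terms of mean $\varphi(A_N+\Delta)$. Given the multiset of all $N+l$ vectors, the last sum is a sample without replacement with mean $lL_{N+l}/(N+l)$. Apply (F4) to each, and use $L_{N+l}\ge L_N$. ∎

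## B The effect of one column

Let $\xi,\xi_1,\xi_2,\dots$ be i.i.d., bounded and symmetric. Put $q=|\xi|^2$, $q_j=|\xi_j|^2$, $Q=\sum_{j\le m}q_j$ and $\zeta=\sum_{j\le m}\xi_j$. For an integer $k\ge1$, define
$$B=\mathbb E\frac{\zeta\zeta^T}{1+|\zeta|^2},\qquad D=m\,\mathbb E\frac{\xi_1\xi_1^T}{1+Q},\qquad U=m\,\mathbb E\frac{\xi\xi^T}{1+q},$$
$$G=I-\mathbb E\Big(I+\sum_{i\le km}\xi_i\xi_i^T\Big)^{-1},\qquad h(a)=m\,\mathbb E\frac q{a+q},\qquad\rho=\sup_{a\ge1}\Big\|m\,\mathbb E\frac{a\,\xi\xi^T}{(a+q)^2}\Big\|_{op}.$$
Write $h=h(1)=\operatorname{tr}U$. Then $\rho\le h$ and $\operatorname{tr}D=\mathbb E\,Q/(1+Q)\le h$. If $\pi$ is the law of $q$, then
$$D=m\,\mathbb E\,\xi\xi^TF_\pi(q),\qquad F_\pi(s):=\mathbb E\frac1{1+s+q_2+\dots+q_m}.$$

A subscript $A$ means that $\xi=A^{-1/2}x$, with $A$ held fixed. Let $u=A^{-1/2}v$. The expected decrease of $v^TA^{-1}v$ is $u^TB_Au$ for a new column, $u^TU_Au/m$ for a new landmark, and $u^TG_Au$ for a *batch* of $km$ new landmarks.

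**Lemma 2.**

1. *$B\succeq D/3$ and $D\succeq(1-\operatorname{tr}D)U$.*
2. *$B\succeq D-2\sqrt{\rho h}\,U$.*
3. *$\operatorname{tr}D\le\operatorname{tr}B+6\|B\|_F^{1/2}$.*
4. *If $0<\eta\le1/2$, $J\ge\max(1,4h)$ and $k^2\rho\le1$, then*
$$B\preceq(1+2\eta)D+\frac{1728J^2}{\eta^2k^2}\,G+e^{-J/2}I .$$

The matrix $G$ in part 4 accounts for cancellation. Two long landmarks in one column may nearly cancel and reveal their difference, which neither reveals alone. A batch contains about $k^2$ times as many pairs but only $k$ times as many landmarks, so this effect can be paid for cheaply.

*Proof.* Fix $u$, and put $u_j=u^T\xi_j$ and $X=(|\zeta|^2-Q)/(1+Q)$. Multiply the $\xi_j$ by independent signs, and let $\mathbb E_\pm$ denote the average over these signs. Then
$$\mathbb E_\pm(u^T\zeta)^2=\sum_ju_j^2,\qquad \mathbb E_\pm(u^T\zeta)^2(|\zeta|^2-Q)=2\sum_{i\ne j}u_iu_j\,\xi_i^T\xi_j, \tag{6}$$
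$$\mathbb E_\pm X^2=2\sum_{i\ne j}\frac{(\xi_i^T\xi_j)^2}{(1+Q)^2}. \tag{7}$$
In particular, $\mathbb E(u^T\zeta)^2/(1+Q)=u^TDu$.

Let $\chi(y,y')=(y^Ty')^2/(1+|y|^2+|y'|^2)^2$ and $\ell=\ell_I$. By Cauchy–Schwarz, and by the definition of $\rho$ with $a=1+|y|^2$,
$$\chi(y,y')\le\ell(y)\ell(y'),\qquad m\,\mathbb E\chi(y,\xi)\le\rho\,\ell(y),\qquad m^2\,\mathbb E\chi(\xi_1,\xi_2)\le\rho h. \tag{8}$$

*Part 1.* By (6), $\mathbb E_\pm(u^T\zeta)^2(1+|\zeta|^2)\le(1+3Q)\sum u_j^2$. Cauchy–Schwarz then gives
$$\mathbb E_\pm\frac{(u^T\zeta)^2}{1+|\zeta|^2}\ge\frac{\sum u_j^2}{1+3Q},$$
so $B\succeq D/3$. The second claim follows from $F_\pi(s)\ge F_\pi(0)/(1+s)$ and $F_\pi(0)\ge1-\operatorname{tr}D$.

*Part 2.* By convexity, $1/(1+|\zeta|^2)\ge(1-X)/(1+Q)$. So by (6),
$$u^T(D-B)u\le2m^2\,\mathbb E\frac{|u_1u_2|\sqrt{\chi(\xi_1,\xi_2)}}{\sqrt{(1+q_1)(1+q_2)}}\le2\sqrt{\rho h}\;u^TUu .$$
The last step uses Cauchy–Schwarz and (8).

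*Part 3.* We have
$$\operatorname{tr}D-\operatorname{tr}B=\mathbb E\Big[\frac1{1+|\zeta|^2}-\frac1{1+Q}\Big]\le\mathbb E\min(1,|X|).$$
Let $\Phi$ be the distribution function of $Q$, so that $\mathbb P\{\Phi(Q)<\eta\}\le\eta$ for $\eta>0$. For $y\ge s$ we have $F_\pi(s)\ge\Phi(y)/(2+2y)$. On the event $\Phi(Q)\ge\eta$, therefore, $1/(1+Q)\le2F_\pi(q_i)/\eta$ for each $i$. By (7) and part 1,
$$\mathbb E[X^2;\Phi(Q)\ge\eta]\le\frac{8m^2}{\eta^2}\mathbb E(\xi_1^T\xi_2)^2F_\pi(q_1)F_\pi(q_2)=\frac{8\|D\|_F^2}{\eta^2}\le\frac{72\|B\|_F^2}{\eta^2}.$$
Thus $\mathbb E\min(1,|X|)\le\eta+9\|B\|_F/\eta$. Optimize over $\eta$.

*Part 4.* Since $1+|\zeta|^2=(1+Q)(1+X)$, the event $|X|\le\eta$ contributes at most $(1+2\eta)u^TDu$ to $u^TBu$. The event $\sum_{j\le m}\ell(\xi_j)>J$ has probability at most $e^{(e-1)h-J}\le e^{-J/2}$, so it contributes at most $e^{-J/2}|u|^2$. Let $R$ be the contribution from outside these two events.

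Realize $\zeta$ as the randomly signed sum over a uniform $m$-subset $\mathcal I$ of a batch $\xi_1,\dots,\xi_{km}$. Let $\Gamma=\sum_{i\ne j\le km}\chi(\xi_i,\xi_j)$. Condition on $\mathcal I$, its vectors and their signs, and suppose $\sum_{\mathcal I}\ell(\xi_i)\le J$. By (8), the conditional mean of $\Gamma$ is at most
$$J^2+2k\rho J+k^2\rho h\le4J^2 .$$
So $\Gamma\le8J^2$ with conditional probability at least $1/2$. It follows that
$$R\le\frac2{\eta^2}\,\mathbb E\Big[\mathbf 1\{\Gamma\le8J^2\}\,X^2\frac{(u^T\zeta)^2}{1+|\zeta|^2}\Big].$$

Now condition on the batch instead. Put $r=(I+\sum_{i\le km}\xi_i\xi_i^T)^{-1}u$ and
$$g=u^T(u-r)=|u-r|^2+\sum_{i\le km}(r^T\xi_i)^2 .$$
Then $\mathbb Eg=u^TGu$, and splitting $u=(u-r)+r$ gives $(u^T\zeta)^2/(1+|\zeta|^2)\le2g+2(r^T\zeta)^2$.

Bonami's lemma says that $\|f\|_4^2\le3^p\|f\|_2^2$ for a polynomial $f$ of degree $p$ in independent signs (O'Donnell, 2014, Chapter 9). Hence $\mathbb E_\pm X^2(r^T\zeta)^2\le27g\,\mathbb E_\pm X^2$. By (7),
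$$\mathbb E_\pm X^2\frac{(u^T\zeta)^2}{1+|\zeta|^2}\le108\,g\sum_{i\ne j\in\mathcal I}\chi(\xi_i,\xi_j).$$
A given pair lies in $\mathcal I$ with probability at most $k^{-2}$. Averaging over $\mathcal I$, and then over the batch, gives $R\le1728J^2\eta^{-2}k^{-2}\,u^TGu$. ∎

**Lemma 3.** *Fix $A_0\succeq I$ and $b,s>0$. Suppose $B_A\succeq bU_A$ for all $A\succeq A_0$. Form $A'$ by adding $\mathrm{Poi}(s)$ columns to $A_0$, and $A''$ by adding $\mathrm{Poi}(bsm)$ landmarks to $A_0$. Then $\mathbb EA'^{-1}\preceq\mathbb EA''^{-1}$.*

*Proof.* Add $\mathrm{Poi}(ts)$ columns and $\mathrm{Poi}((1-t)bsm)$ landmarks to $A_0$, and call the result $A$. By (F3), the derivative of $\mathbb E\,v^TA^{-1}v$ in $t$ is $s\,\mathbb E\,u^T(bU_A-B_A)u\le0$. ∎

## C Proof of Theorem 2

Averaging $\sum_bz_bz_b^T$ over the signs gives $\sum_{i\le md}x_ix_i^T$. The lower bound follows by operator convexity.

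For the upper bound, put $t=\log(5/\delta)$ and $N=\lfloor\varepsilon d/4\rfloor$. Let $A_N=I+\sum_{b\le N}z_bz_b^T$ and $L=\operatorname{tr}(I-A_N^{-1})$.

Deleting $z_b$ lowers $L$ by an amount in $[0,z_b^TA_N^{-1}z_b]\subseteq[0,1]$. These amounts sum to at most $L$. A function with these two properties is self-bounding and satisfies $\mathbb Ee^L\le e^{(e-1)\mathbb EL}$ (Boucheron et al., 2013, Theorem 6.12). Since $\mathbb EL\le\mathrm{df}(d)$, we get $L\le2\,\mathrm{df}(d)+t$ except with probability $e^{-t}$.

Apply (4) with $y=z$, $l=\lfloor N/2\rfloor$ and $\kappa=1/2$. Except with probability $3e^{-t}$, every $A\succeq A_N$ satisfies
$$\operatorname{tr}B_A\le\varphi(A_N)\le C'\,\frac{\mathrm{df}(d)+t}{\varepsilon d}\le\frac\varepsilon{50}.$$
Lemma 2(1) gives $h_A\le\operatorname{tr}D_A/(1-\operatorname{tr}D_A)\le\varepsilon/12$. Lemma 2(1,2) then gives $B_A\succeq(1-3h_A)U_A\succeq(1-\varepsilon/4)U_A$.

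Apply Lemma 3 to $A_N$ with $s=(1-\varepsilon/2)d$. The events $\mathrm{Poi}(s)>d-N$ and $\mathrm{Poi}((1-\varepsilon/4)sm)<(1-\varepsilon)md$ each have probability at most $e^{-c\varepsilon^2d}\le e^{-t}$. Conclude by (F1). ∎

## D Proof of Theorem 1

Put $\Lambda=1/\varepsilon$. Then $d=\Lambda^{140}$, $\theta\ge1/\Lambda$ and $T\le e^\Lambda$. We assume $\Lambda$ is large, and all implied constants are absolute. A quantity is *negligible* if it is at most $e^{-\Lambda^2+O(\Lambda)}$. An event holds *w.h.p.* if its complement has negligible probability. We write $M\precsim M'$ if $M\preceq M'+\delta I$ with $\delta$ negligible.

We will exchange weighted landmarks for columns continuously. A small auxiliary family of landmarks keeps $h_A$ concentrated and $\rho_A$ small along the way.

### D.1 Concentration along the interpolation

Put $n_1=\lceil d/\Lambda^4\rceil$, $n_0=\lceil d/\Lambda^{14}\rceil$ and $k=\lceil\Lambda^{16}\rceil$. Let $\mathcal G$ be the set of powers of $1+\Lambda^{-8}$ in $[1,e^{2\Lambda}]$, so that $|\mathcal G|\le3\Lambda^9$. The *auxiliary family* consists of:

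- $mn_1$ landmarks of weight $1$, called *anchors*;
- for each $a\in\mathcal G$, $mn_0$ landmarks of weight $1/a$, called *$a$-probes*.

It has at most $2md/\Lambda^4$ members.

A *hybrid* is formed by adding to $I$ the auxiliary family and independent Poisson numbers of columns, $\mu$-weighted landmarks and batches. The three means must be at most $2d$, $2md$ and $d$, respectively.

**Lemma 4.** *Let $A$ be a hybrid. W.h.p., for all $\Delta\succeq0$ of rank at most one,*
$$\sup_{a\ge1}|h_{A+\Delta}(a)-\mathbb Eh_A(a)|\le\Lambda^{-3},\qquad h_{A+\Delta}(1)\le2\Lambda^4,\qquad\rho_{A+\Delta}\le k^{-2}.$$

*Proof.* Fix $a\in\mathcal G$. Let $Z=\sum yy^T$, summed over the $a$-probes, and let $L=\operatorname{tr}(A^{-1}Z)$.

*Step 1: $L$ concentrates.* Delete one vector $y$ from $A$, leaving $A'$. If $y$ is not an $a$-probe, $L$ increases by
$$y^TA'^{-1}ZA'^{-1}y/(1+q_{A'}(y)).$$
If $y$ is an $a$-probe, $L$ decreases by the same expression with $A-Z$ in place of $Z$. In both cases the change has size at most $\ell_{A'}(y)\le1$.

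Since $n_1\le\theta d$, we have $\mathrm{df}(n_1)\le d$. If $y$ is a landmark other than an anchor, then $A'$ contains all the anchors. By (F2), the expected size of the change is then at most $d/(mn_1)\le\Lambda^4/m$. For the same reason, the mean of $L$ given the three Poisson counts is at most $n_0\Lambda^4$.

W.h.p. the three counts are within $O(\Lambda\sqrt d)$, $O(\Lambda\sqrt{md})$ and $O(\Lambda\sqrt d)$ of their means. A unit change in these counts moves the conditional mean of $L$ by at most $1$, $\Lambda^4/m$ and $k\Lambda^4$, respectively. So for such counts the conditional mean is within $O(\Lambda^{21}\sqrt d)$ of a deterministic number $\bar L\le n_0\Lambda^4$.

Fix such counts and expose the vectors one at a time, with the anchors last. The value of $L$ with a vector deleted does not depend on that vector. So each increment of the Doob martingale is bounded by $1$, and its conditional variance is at most the conditional mean size of the change above.

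That variance is at most $1$ for a column, and at most $\Lambda^4/m$ for each of the $O(kmd)$ landmarks other than anchors. For the $j$-th anchor from the end, (F2) applied to the unexposed anchors bounds it by $\min(T/m,d/j)$. These last terms sum to at most $d(1+\Lambda)$. The total is therefore $V=O(\Lambda^{20}d)$.

By Freedman's inequality (1975), such a martingale deviates by $O(\sqrt{Vt}+t)$, except with probability $2e^{-t}$. Take $t=\Lambda^2$. Then w.h.p.
$$|L-\bar L|/n_0=O(\Lambda^{21}\sqrt d/n_0)=O(\Lambda^{-35}).$$

*Step 2: grid points.* Condition on everything except the $a$-probes, and apply Lemma 1 to them. Here $\varphi(A)=h_A(a)/m$. Use $N=mn_0$, $\kappa=\Lambda^{-38}$, $l=m\lceil\kappa n_0\rceil$ and $t=\Lambda^2$. Then w.h.p., for every $\Delta\succeq0$ of rank at most two,
$$|h_{A+\Delta}(a)-\bar L/n_0|=O\Big(\Lambda^{-35}+\kappa\Lambda^4+\frac t{\kappa^2n_0}\Big)=O(\Lambda^{-34}). \tag{9}$$
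By a union bound, this holds for all $a\in\mathcal G$ at once. Since $h_A(a)\le T/a$ always, we may replace $\bar L/n_0$ by $\mathbb Eh_A(a)$ in (9). The case $a=1$ gives the second claim.

*Step 3: all $a\ge1$.* The function $h(a)$ decreases, while $ah(a)$ increases. So between neighbouring grid points, $h_{A+\Delta}$ and $\mathbb Eh_A$ vary by at most $2\Lambda^{-4}$. Beyond the grid both are at most $2e^{-\Lambda}$. This gives the first claim.

For the third claim, let $A'=A+\Delta$ with $\operatorname{rank}\Delta\le1$, let $\xi=A'^{-1/2}x$, and let $e$ be a unit vector. Add the vector $\sqrt\omega A'^{1/2}e$ to $A'$ and let $\omega\to\infty$. This changes $q=|\xi|^2$ to $q-(e^T\xi)^2$. By concavity of $q/(a+q)$, it lowers $h_{A'}(a)$ by at least
$$m\,\mathbb E\frac{a(e^T\xi)^2}{(a+q)^2}.$$
By (9), this quantity is $O(\Lambda^{-34})$ on the grid. It changes by at most a factor $2$ between grid points, and it is at most $T/a$ beyond the grid. Hence $\rho_{A'}=O(\Lambda^{-34})\le k^{-2}$. ∎

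### D.2 Closing the self-consistent equation

Let $\pi^*$ be the law of $q$ in (3), and let $h^*(a)=\mathbb Eh_{A_\mu}(a)$. By (3) and Proposition 1,
$$F_{\pi^*}(s)=\mathbb E\frac w{1+sw}\ge\frac\theta{1+s}.$$
So a new $\mu$-weighted landmark lowers $v^TA^{-1}v$ by $u^TD_A^*u/m$ on average, where
$$D_A^*=m\,\mathbb E\,\xi\xi^TF_{\pi^*}(|\xi|^2),\qquad U_A/\Lambda\preceq D^*_A\preceq TI .$$

For any law of $q$, we have $\mathbb E(a+q)^{-1}=(1-h(a)/m)/a$. Suppose two laws $\pi,\pi'$ satisfy $h_\pi\le h_{\pi'}+\delta$ on $[1,\infty)$. Swap $q_2,\dots,q_m$ from one law to the other, one at a time. Each swap costs at most $\delta/(m(1+s))$, so $F_\pi(s)\ge F_{\pi'}(s)-\delta/(1+s)$. Consequently,
$$h_A\le h^*+2\Lambda^{-3}\text{ on }[1,\infty)\ \Longrightarrow\ D_A\succeq(1-2\Lambda^{-2})D_A^*, \tag{10}$$
$$h_A\ge h^*-2\Lambda^{-3}\text{ on }[1,\infty)\ \Longrightarrow\ D_A\preceq(1+2\Lambda^{-2})D_A^*. \tag{11}$$

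In the other direction, $h_A$ is determined by resolvents:
$$h_A(a)=\frac ma\,\mathbb E_x\,x^T(A+xx^T/a)^{-1}x. \tag{12}$$
So if $\mathbb E(A+\Delta)^{-1}\preceq\mathbb E(A'+\Delta)^{-1}+\delta I$ for every fixed $\Delta\succeq0$ of rank at most one, then $\mathbb Eh_A\le\mathbb Eh_{A'}+\delta T$ on $[1,\infty)$.

Below, $\Delta$ ranges over these matrices. For a path of hybrids $A_t$, $0\le t\le1$, write
$$M_t(\Delta)=\mathbb E(A_t+\Delta)^{-1},\qquad M^*(\Delta)=\mathbb E(A_\mu+\Delta)^{-1},\qquad\bar h_t=\mathbb Eh_{A_t}.$$
On both paths that we use, (F3) and (12) show that $\bar h_t(a)$ is Lipschitz in $t$, uniformly in $a\ge1$.

### D.3 The first inequality

Let $A_t$ be the hybrid with $\mathrm{Poi}(t(1+\varepsilon/2)d)$ columns, $\mathrm{Poi}((1-t)(1+\varepsilon/4)md)$ weighted landmarks and no batches. W.h.p. $A_0$ has at least $md$ weighted landmarks, so $M_0(\Delta)\precsim M^*(\Delta)$.

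By (F3), with $u$, $B$ and $D^*$ taken at $A_t+\Delta$,
$$\tfrac d{dt}v^TM_t(\Delta)v=d\cdot\mathbb E\,u^T\big[(1+\tfrac\varepsilon4)D^*-(1+\tfrac\varepsilon2)B\big]u .$$
Suppose that $\bar h_t\le h^*+\Lambda^{-3}$. Then Lemma 4, (10) and Lemma 2(2) give $B\succeq(1-3\varepsilon^2)D^*$ w.h.p. On that event the bracket is $\preceq0$, and it is always $\preceq2TI$. Hence $\frac d{dt}M_t(\Delta)\precsim0$.

So $M_t(\Delta)\precsim M^*(\Delta)$ up to the first time that $\sup_a(\bar h_t(a)-h^*(a))$ reaches $\Lambda^{-3}$. By (12), this supremum is at most a negligible quantity at time $0$ and up to that time. By continuity it never reaches $\Lambda^{-3}$. Taking $t=1$ and $\Delta=0$,
$$\mathbb EA_1^{-1}\precsim\mathcal W(d). \tag{13}$$

It remains to pay for the auxiliary family with a few more columns.

**Lemma 5.** *W.h.p., $B_A\succeq\theta^2U_A/6$ for all $A\succeq I+\sum_{b\le d}z_bz_b^T$.*

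*Proof.* Let $y_b=\sqrt\theta z_b$ and $\tilde A_j=I+\sum_{b\le j}y_by_b^T$. Let $B_j,D_j$ be the matrices of Appendix B for $\xi=\sqrt\theta\,\tilde A_j^{-1/2}x$.

The variable $\operatorname{tr}(I-\tilde A_d^{-1})$ has mean at most $\mathrm{df}(\theta d)=(1-\theta)d$. It changes by at most $1$ when a column is replaced. By the bounded differences inequality, it is w.h.p. at most $(1-\theta)d+\Lambda\sqrt d$. Apply (4) with $N=d$, $l=\lceil d/\Lambda^2\rceil$, $\kappa=\Lambda^{-2}$ and $t=\Lambda^2$. W.h.p.,
$$\frac1l\sum_{j=d-l}^{d-1}\operatorname{tr}B_j\le1-\theta+O(\Lambda^{-2}).$$

Next let $\Psi_j=\mathbb E_y\log(1+q_{\tilde A_j}(y))$, which lies in $[0,1+\Lambda]$. With $\zeta=\tilde A_j^{-1/2}y$ and $\zeta'=\tilde A_j^{-1/2}y_{j+1}$,
$$\Psi_j-\Psi_{j+1}=-\mathbb E_y\log\Big(1-\frac{(\zeta^T\zeta')^2}{(1+|\zeta|^2)(1+|\zeta'|^2)}\Big)\ge\frac{\zeta'^TB_j\zeta'}{1+|\zeta'|^2}.$$
The right side lies in $[0,1]$ and has conditional mean $\|B_j\|_F^2$. By (F4), w.h.p. $\sum_{j<d}\|B_j\|_F^2=O(\Lambda^2)$. So the average of $\|B_j\|_F^{1/2}$ over $d-l\le j<d$ is $O((\Lambda^4/d)^{1/4})$.

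Since $\operatorname{tr}D_j$ decreases in $j$, Lemma 2(3) gives
$$\operatorname{tr}D_d\le1-\theta+O(\Lambda^{-2})\le1-\theta/2 .$$
Every $A$ in the statement satisfies $A\succeq\tilde A_d$. Using $1/(1+Q)\ge\theta/(1+\theta Q)$, we get $1-\operatorname{tr}D_A\ge\theta(1-\operatorname{tr}D_d)\ge\theta^2/2$. Apply Lemma 2(1). ∎

Condition on the $\mathrm{Poi}((1+\varepsilon/2)d)$ columns of $A_1$. W.h.p. there are at least $d$ of them and the conclusion of Lemma 5 holds. By Lemma 3, a further $\mathrm{Poi}(\varepsilon d/4)$ columns are then at least as good as $\mathrm{Poi}(md/(24\Lambda^3))$ landmarks of weight $1$.

W.h.p. these landmarks outnumber the auxiliary family, whose weights are at most $1$. Also w.h.p., the total number of columns is at most $(1+\varepsilon)d$. Therefore, by (F1) and (13),
$$\mathcal A(\lceil(1+\varepsilon)d\rceil)\precsim\mathbb EA_1^{-1}\precsim\mathcal W(d).$$

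### D.4 The second inequality

Put $J=8\Lambda^4$, $\eta=\Lambda^{-2}$ and $\beta=1728J^2/(\eta k)^2\asymp\Lambda^{-20}$. Now let $A_t$ be the hybrid with $\mathrm{Poi}(t(1-\varepsilon/2)d)$ columns, $\mathrm{Poi}((1-t)(1-\varepsilon/4)md)$ weighted landmarks and $\mathrm{Poi}((1-t)\beta d)$ batches.

W.h.p. $A_0$ has at most $(1-\varepsilon/8)md$ weighted landmarks. It also has w.h.p. only $O(md/\Lambda^4)$ other landmarks, all of weight at most $1$.

In $A_\mu$, keep the first $\lfloor(1-\varepsilon/8)md\rfloor$ landmarks. Replace each remaining weight $w$ by a Bernoulli$(w)$ variable. By convexity this increases $M^*(\Delta)$. Since $\bar w\ge1/\Lambda$, w.h.p. at least $md/(16\Lambda^2)$ of the new weights equal $1$. Hence $M^*(\Delta)\precsim M_0(\Delta)$.

By (F3), with all matrices taken at $A_t+\Delta$,
$$\tfrac d{dt}v^TM_t(\Delta)v=d\cdot\mathbb E\,u^T\big[(1-\tfrac\varepsilon4)D^*+\beta G-(1-\tfrac\varepsilon2)B\big]u .$$
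Suppose that $\bar h_t\ge h^*-\Lambda^{-3}$. Then Lemma 4, (11) and Lemma 2(4) give, w.h.p.,
$$B\preceq(1+2\varepsilon^2)^2D^*+\beta G+e^{-J/2}I .$$
On that event the bracket is $\succeq-e^{-J/2}I$, and it is always $\succeq-I$. Hence $0\precsim\frac d{dt}M_t(\Delta)$.

As before, (12) and continuity show that $\sup_a(h^*(a)-\bar h_t(a))$ never reaches $\Lambda^{-3}$. So $\mathcal W(d)\precsim\mathbb EA_1^{-1}$. Finally, $A_1$ has at least $(1-\varepsilon)d$ columns w.h.p., so $\mathbb EA_1^{-1}\precsim\mathcal A(\lfloor(1-\varepsilon)d\rfloor)$.

Negligible quantities are below $e^{-\Lambda}$ for large $\Lambda$. This proves Theorem 1. ∎

**Proof of Corollary 1.** By convexity, replacing each weight $w_i$ by a Bernoulli$(w_i)$ variable increases $\mathcal W(d)$, and replacing it by $\bar w$ decreases $\mathcal W(d)$. Now use $\bar w\ge\theta$ and Theorem 1. ∎

## E Proof of Theorem 3

We first show that every subspace $V$ with $\dim V\le2d$ satisfies
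$$\mathbb P\{\operatorname{dist}(z,V)^2<\alpha^2\tau/1600\}\le2e^{-c\alpha b},\qquad b=\min(m,d). \tag{14}$$

Split $z$ into $b$ independent block sums $y_1,\dots,y_b$, each of at least $m/(2b)$ landmarks. Let $V_j=V+\operatorname{span}(y_1,\dots,y_j)$, which has dimension at most $3d$.

Condition on the blocks before $j$. With probability at least $\alpha/2$, at least a fraction $\alpha/2$ of the landmarks in block $j$ have squared distance at least $\tau/m$ from $V_{j-1}$. A randomly signed sum $y$ of fixed vectors satisfies $\mathbb E|y|^4\le3(\mathbb E|y|^2)^2$. So the Paley–Zygmund inequality gives
$$\operatorname{dist}(y_j,V_{j-1})^2\ge\alpha\tau/(8b)$$
with conditional probability at least $\alpha/24$. Call such a block *good*. By (F4), at least $\alpha b/48$ blocks are good, except with probability $e^{-c\alpha b}$.

Multiply the blocks by fresh signs $r_j$. This changes neither the spaces $V_j$ nor the law of $z$. For a good block, let $g_j$ be a unit vector in $V_j\cap V_{j-1}^\perp$. These vectors are orthonormal and orthogonal to $V$, and
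$$g_j^Tz=r_j\,g_j^Ty_j+\sum_{i>j}r_i\,g_j^Ty_i .$$
Reveal the signs from last to first. Each good $j$ has $|g_j^Tz|\ge|g_j^Ty_j|$ with conditional probability at least $1/2$. By (F4), this happens for at least $\alpha b/200$ good blocks, except with probability $e^{-c\alpha b}$. Summing their contributions proves (14).

Now let $s=(1-2\eta)d$ and $\omega>0$. Form $A_t$ by adding to $I$ a $\mathrm{Poi}(ts)$ number of vectors $\sqrt\omega z$, and a $\mathrm{Poi}((1-t)(1+\eta)s)$ number of ordinary columns. Except with probability $e^{-cd}$, these span a space $V$ of dimension at most $2d$.

The matrix $A_t^{-1}$ dominates the projection onto $V^\perp$. By (14), a fresh $\zeta=A_t^{-1/2}z$ therefore has $|\zeta|^2\ge1/\eta$, except with probability $Ce^{-c\alpha b}$. In that case
$$\frac{\omega(u^T\zeta)^2}{1+\omega|\zeta|^2}\le\frac{(u^T\zeta)^2}{|\zeta|^2}\le(1+\eta)\frac{(u^T\zeta)^2}{1+|\zeta|^2}.$$
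The left side is always at most $|v|^2$. So (F3) gives
$$\mathbb EA_0^{-1}\preceq\mathbb EA_1^{-1}+Cd\,e^{-c\alpha b}I,$$
uniformly in $\omega$.

Except with probability $2e^{-c\eta^2d}$, $A_0$ has at most $d$ columns and $A_1$ has at least $(1-3\eta)d$. Apply (F1) and let $\omega\to\infty$. ∎
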